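# Federated Affine Variational Inequalities: Short Proofs of the Rate and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dvinskikh, Novoselov and Gasnikov showed that Local Stochastic Extragradient (Local SEG) solves an affine monotone variational inequality with expected restricted weak gap $O\big(L\Omega^2/(KR)+\sigma\Omega/\sqrt{MKR}\big)$, where $M$ devices make $K$ oracle calls in each of $R$ rounds. They also proved a matching lower bound, and a communication lower bound on bounded domains. We give short, self-contained proofs of all these results.

The upper bound follows from summing the update and its square. The proof needs no auxiliary sequence, doubles the range of stepsizes and gives smaller constants. All the lower bounds follow from one first-difference operator evaluated at one test point. The chain instances need fewer dimensions, and the bounded-domain estimate becomes stronger.

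## 1. Introduction

Monotone variational inequalities (VIs) put convex minimization, zero-sum games and many equilibrium problems into one format. Their basic algorithm is extragradient, which takes a trial step and then updates with the operator value found there [2, 3].

In the intermittent-communication (IC) model [4], each of $M$ devices makes $K$ stochastic oracle calls per round, and the devices exchange information after each of $R$ rounds. An algorithm thus has sequential depth $KR$ and $MKR$ samples. Minibatching uses all the samples but little of the depth. A single device does the reverse.

The main result of Dvinskikh, Novoselov and Gasnikov [1] is that Local SEG uses both resources fully when the mean operator is affine. With Lipschitz constant $L$, noise level $\sigma$ and initial distance $\Omega$, its expected gap is at most a constant times

$$
\frac{L\Omega^2}{KR}+\frac{\sigma\Omega}{\sqrt{MKR}} \tag{1}
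$$

[1, Theorem 3.1 and Corollary 3.2]. No zero-respecting algorithm does better as long as the second term is below $L\Omega^2$ [1, Theorem 3.4]. Feasibility constraints create a further obstruction [1, Theorem 4.1].

The averaging identity behind (1) is immediate, and the work in [1] lies in two appendices. One proves a gap estimate for SEG using a projected auxiliary sequence. The other analyzes a two-block bilinear chain, a scalar Gaussian family and an oracle that masks a query-dependent coordinate. We show that most of this apparatus can be removed.

**Contributions.**

1. We prove the upper bound by eliminating the comparison point first. Summing the updates does this pathwise, and what remains is one second-moment computation at the root.
2. We obtain the depth, statistical and communication lower bounds from the operator $G(x)_i=a(x_i-x_{i-1})$. A one-line evaluation replaces both gap computations of [1].
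3. On a suitable simplex this operator is uniformly small, so the oracle can erase whole replies. A union bound then proves the communication lower bound, with $\sigma^2/(LKR)$ replaced by $\sigma\Omega/\sqrt{KR}$.

**Related work and scope.** Exact averaging for quadratic minimization appears in [5]. Its extragradient form, Theorem 3.1 below, is taken from [1] together with its short proof. Wang and Kale [6] had obtained (1) with an extra drift term. Novoselov, Dorn, Dvinskikh and Gasnikov [7] also obtain the affine minimax rate. They allow more general noise, and their lower bounds cover all randomized algorithms in dimension $O(M(KR)^2)$. We do not treat those extensions.

The ingredients of our upper bound are classical, and the saving comes from how they are combined. Summing a linear recursion is the device of Polyak and Juditsky [8]. Tracking the distance to a root is Korpelevich's argument [2], and the stability of affine extragradient is used in [6, 9]. The auxiliary sequence that we avoid comes from [3, 10]. It is folklore that the norm of the summed noise can replace it in Euclidean space.

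Shift operators are standard hard instances for fixed-point problems [11]. Zhang et al. [12] use a nonlinear gated shift for VIs. Censor and Shehu [13] bound the weak gap of such an operator by moving the last coordinate of its root, and a related test point appears in [14]. Our Lemma A.1 is an affine, ungated form of that certificate. Randomly delayed progress along a chain is used in [1, 4]. Erasure of whole replies is used in [7] under a strong growth condition. What we add is the simplex, which makes erasure efficient under bounded variance. The statistical bound uses Le Cam's two-point method [15] on the same kind of scalar family as [1].

**Organization.** Section 2 fixes the model. Section 3 proves the rate and states the matching lower bound. Section 4 treats bounded domains. Appendix A contains the complete lower-bound proofs. No proof relies on a result from the papers cited above.

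## 2. Setting and Local SEG

The model is that of [1]. Norms are Euclidean or the induced operator norms, and $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$.

### 2.1. Communication model

An *IC algorithm* has a random seed independent of the oracle. In each of $R$ rounds, each of $M$ devices makes at most $K$ sequential calls. A query is a measurable function of the seed, all query–reply pairs from earlier rounds, and the device's own earlier pairs in the current round. The output $\hat z$ may depend on the seed and all pairs.

The algorithm is *zero-respecting* if each query, and the output, is supported in the union of the supports of the replies available to it. In the lower bounds we assume that all $MKR$ calls are made, adding ignored queries at $0$ if necessary.

### 2.2. Operator, oracle, and gap

**Assumption 2.1 (Affine monotone mean).** $G(z)=Jz+q$, where $\|J\|\le L$ and $\langle Jw,w\rangle\ge0$ for all $w\in\mathbb R^n$.

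**Assumption 2.2 (Oracle).** Given the history $\mathcal F$ before a call, which determines the query $z$, the reply satisfies

$$
\mathbb E[\widehat G(z,\zeta)\mid\mathcal F]=G(z),\qquad 
\mathbb E[\|\widehat G(z,\zeta)-G(z)\|^2\mid\mathcal F]\le\sigma^2 .
$$

Simultaneous calls are conditionally independent given the history before their stage.

For a specified root $z^\star$ of $G$, a radius $\Omega>0$ and a compact convex set $\mathcal Z\ni z^\star$, define

$$
\operatorname{Gap}_\Omega(x)=\sup_{\|u-z^\star\|\le\Omega}\langle G(u),x-u\rangle,\qquad
\operatorname{Gap}_{\mathcal Z}(x)=\sup_{u\in\mathcal Z}\langle G(u),x-u\rangle .
$$

The choice $u=z^\star$ shows that both are nonnegative.

### 2.3. Local SEG

Fix a stepsize $\gamma>0$, a horizon $T\ge1$ and initial states $z_0^m$ determined before the first call. For $t=0,\dots,T-1$, device $m$ computes

$$
y_t^m=z_t^m-\gamma\widehat G(z_t^m,\zeta_t^m),\qquad
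z_{t+1}^m=z_t^m-\gamma\widehat G(y_t^m,\zeta_{t+1/2}^m).
$$

After either stage, the synchronization schedule may replace all $M$ new vectors by their mean. A bar denotes the mean over devices. The output is $\widetilde z_T=\frac1T\sum_{t<T}\bar y_t$.

For $s\in\{t,t+\frac12\}$, let $\mathcal F_s$ be the history before stage $s$. Let $\varepsilon_s^m$ be the reply to device $m$ at that stage minus the value of $G$ at its query.

## 3. Main results in the unconstrained case

### 3.1. The device mean

**Theorem 3.1 (Exact averaging [1]).** If $G$ is affine, then under every schedule and on every sample path,

$$
\bar y_t=\bar z_t-\gamma\big(G(\bar z_t)+\bar\varepsilon_t\big),\qquad
\bar z_{t+1}=\bar z_t-\gamma\big(G(\bar y_t)+\bar\varepsilon_{t+1/2}\big).
$$

Under Assumption 2.2, moreover, $\mathbb E[\bar\varepsilon_s\mid\mathcal F_s]=0$ and $\mathbb E[\|\bar\varepsilon_s\|^2\mid\mathcal F_s]\le\sigma^2/M$.

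*Proof.* Average the updates over $m$. An affine map commutes with means, and synchronization preserves them. Given $\mathcal F_s$, the $M$ errors are centered and independent, so their variances add. $\square$

### 3.2. The weak-gap rate

**Corollary 3.2 (Rate of Local SEG).** Let Assumptions 2.1 and 2.2 hold, let $G(z^\star)=0$, and let $\|\bar z_0-z^\star\|\le\Omega$ almost surely. For every schedule, every $T\ge1$ and every $0<\gamma\le1/L$,

$$
\mathbb E\operatorname{Gap}_\Omega(\widetilde z_T)\le\frac52\left(\frac{\Omega^2}{\gamma T}+\frac{\gamma\sigma^2}{M}\right). \tag{2}
$$

For $\gamma=\min\{1/(2L),\ \Omega\sqrt M/(\sigma\sqrt T)\}$, where the second entry is $+\infty$ if $\sigma=0$, this gives

$$
\mathbb E\operatorname{Gap}_\Omega(\widetilde z_T)\le5\left(\frac{L\Omega^2}{T}+\frac{\sigma\Omega}{\sqrt{MT}}\right). \tag{3}
$$

*Proof.* Translate so that $z^\star=0$. Put $A=\gamma J$, $\delta_s=\gamma\bar\varepsilon_s$ and $v=\gamma^2\sigma^2/M$, and drop the bars. By Theorem 3.1,

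$$
y_t=z_t-Az_t-\delta_t,\qquad z_{t+1}=z_t-Ay_t-\delta_{t+1/2},
$$

where $\|A\|\le1$ and the $\delta_s$ are martingale differences with $\mathbb E\|\delta_s\|^2\le v$. In particular, these iterates are square integrable.

*Sum the update.* We have $\sum_{t<T}Ay_t=z_0-z_T-W$, where $W=\sum_{t<T}\delta_{t+1/2}$ satisfies $\mathbb E\|W\|^2\le Tv$. For $\|u\|\le\Omega$, monotonicity therefore gives

$$
\gamma T\langle G(u),\widetilde z_T-u\rangle\le\sum_{t<T}\langle Ay_t,y_t-u\rangle
=\sum_{t<T}\langle Ay_t,y_t\rangle+\langle z_T+W-z_0,u\rangle .
$$

Apply $2\langle x,u\rangle\le\|x\|^2+\Omega^2$ to $x=z_T,\,W,\,-z_0$. The result no longer involves $u$:

$$
2\gamma T\operatorname{Gap}_\Omega(\widetilde z_T)\le\Big[\|z_T\|^2+2\sum_{t<T}\langle Ay_t,y_t\rangle\Big]+\|W\|^2+4\Omega^2. \tag{4}
$$

*Square the update.* Let $w=z_t-y_t=Az_t+\delta_t$, so that $w-Ay_t=Aw+\delta_t$. Completing the square and using $\|A\|\le1$ twice,

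$$
\begin{aligned}
\|z_t-Ay_t\|^2+2\langle Ay_t,y_t\rangle-\|z_t\|^2
&=\|Aw+\delta_t\|^2-\|w\|^2\\
&\le2\langle Aw,\delta_t\rangle+\|\delta_t\|^2
\le2\langle A^2z_t,\delta_t\rangle+3\|\delta_t\|^2 .
\end{aligned}
$$

The right side has expectation at most $3v$. Since $\delta_{t+1/2}$ is conditionally centered, $\mathbb E\|z_{t+1}\|^2\le\mathbb E\|z_t-Ay_t\|^2+v$. Hence

$$
\mathbb E\big[\|z_{t+1}\|^2+2\langle Ay_t,y_t\rangle\big]\le\mathbb E\|z_t\|^2+4v .
$$

Summing over $t$ bounds the expectation of the bracket in (4) by $\Omega^2+4Tv$. The right side of (4) thus has expectation at most $5(\Omega^2+Tv)$, which is (2).

For (3), substitute $1/\gamma\le2L+\sigma\sqrt T/(\Omega\sqrt M)$ and $\gamma\sigma\le\Omega\sqrt{M/T}$. $\square$

**IC budget and a single aggregation.** For $K\ge2$, the budget permits $T=R\lfloor K/2\rfloor\ge KR/3$ iterations, so (3) is at most $15$ times (1). The schedule is arbitrary. It therefore suffices to average the devices' running sums of $y_t^m$ once, at the end.

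Table 1 compares the statements and proofs of this paper with those of [1].

| | In [1] | Here |
|---|---|---|
| Stepsizes | $\gamma\le1/(2L)$ | $\gamma\le1/L$ |
| Coefficients in (2) | $3$ and $9$ | $5/2$ and $5/2$ |
| Supremum in the upper bound | projected auxiliary sequence and its regret bound | sum of the updates |
| Hard operators | two-block bilinear chain and a scalar family | one difference operator |
| Gap of the chain | optimization over a product of balls | one test point |
| Dimension for the depth bound | $4KR+4$ | $KR+1$ |
| Bounded-domain oracle | masks a query-dependent coordinate | erases the reply |
| Bounded-domain noise term | $\sigma^2/(LKR)$ | $\sigma\Omega/\sqrt{KR}$ |

*Table 1. Comparison with [1].*

### 3.3. The matching lower bound

**Definition 3.3 (Affine Gaussian instance).** Such an instance consists of an operator satisfying Assumption 2.1, a root with $\|z^\star\|\le\Omega$, and the oracle $G(z)+\xi$. The errors $\xi$ are i.i.d. centered Gaussian vectors, possibly degenerate, with $\mathbb E\|\xi\|^2\le\sigma^2$.

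**Theorem 3.4 (Depth and sample lower bounds).** Let $L,\Omega>0$ and $\sigma\ge0$, let $M,K,R\ge1$ be integers, and put

$$
\Delta=\min\left\{L\Omega^2,\ \frac{\sigma\Omega}{\sqrt{MKR}}\right\}.
$$

For every $n\ge KR+1$, each zero-respecting IC algorithm on $\mathbb R^n$ has an affine Gaussian instance on which

$$
\mathbb E\operatorname{Gap}_\Omega(\hat z)\ge\frac1{64}\left(\frac{L\Omega^2}{KR}+\Delta\right). \tag{5}
$$

For every $n\ge1$, each randomized IC algorithm on $\mathbb R^n$ has an affine Gaussian instance on which $\mathbb E\operatorname{Gap}_\Omega(\hat z)\ge\Delta/32$.

*Proof sketch.* For the difference operator of length $d$, the gap is large unless coordinate $d$ of the output has the correct sign. If $d=KR+1$, a zero-respecting algorithm never reaches that coordinate. If $d=1$, Gaussian noise hides the sign. The full proof is in Appendix A.2.

## 4. Limits under feasibility constraints

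We now require the queries and the output to lie in a bounded set. Write

$$
\ell=\log(\mathrm eM),\qquad b=\frac{L\Omega\sqrt{KR}}{\sigma},\qquad
d_\ast=\min\big\{KR+1,\ \lceil\max\{R\ell,2b\}\rceil\big\}.
$$

**Theorem 4.1 (Communication lower bound).** Let $L,\Omega,\sigma>0$, let $M,K,R\ge1$ be integers, and let $n\ge d_\ast$. There exist a compact convex set $\mathcal Z\subset\mathbb R^n$ of diameter at most $\Omega$, an operator satisfying Assumption 2.1 with a root in $\mathcal Z$, and an oracle, common to all devices, satisfying Assumption 2.2 on $\mathcal Z$, such that every feasible zero-respecting IC algorithm has

$$
\mathbb E\operatorname{Gap}_{\mathcal Z}(\hat z)\ge\frac1{64}\min\left\{\frac{L\Omega^2}{R\ell},\ \frac{\sigma\Omega}{\sqrt{KR}}\right\}. \tag{6}
$$

*Proof sketch.* On decreasing sequences, the entries of the difference operator share a sign and their sum telescopes. The operator is therefore small, and its value can be erased often within the variance budget. With probability at least $1/2$, too few replies survive to reach the last coordinate. The full proof is in Appendix A.3.

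**Relation to the original statement.** Theorem 4.1 of [1] bounds the expected gap below by a constant times $\mu=\min\{L\Omega^2/(R\ell),\ \sigma^2/(LKR)\}$. Since $\mu^2\le L\Omega^2\cdot\sigma^2/(LKR)$, we have $\mu\le\sigma\Omega/\sqrt{KR}$. So (6) implies that bound.

The dimension assumed there is $n\ge2\lceil4R(Kp_0+\ell)\rceil+2$, with $p_0=\min\{1,L^2\Omega^2/(32\sigma^2)\}$. If $p_0=1$, this gives $n\ge KR+1$. Otherwise it gives $n\ge b^2/4+8R\ell+2\ge2b+R\ell+1$, because $b^2/4\ge2b-4$. In both cases $n\ge d_\ast$.

Apart from $\ell$, the two terms in (6) are the deterministic error of minibatch SEG and the stochastic error of single-device SEG. Bounds of this form are known for convex minimization [4] and for nonlinear unconstrained VIs [7, Theorem 4.2].

## 5. Conclusion

The rate of affine Local SEG follows from two telescoping sums, and its limits follow from one operator and one test point. Together these give every theorem of [1] in its full parameter range. Our hard operator is not skew-symmetric. The theorems of [1] do not require this, but the construction given there remains the reference for hardness within purely bilinear games.

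## Appendix A. Lower-bound constructions

In this appendix, $x_i$ and $\hat z_i$ denote coordinates.

### A.1. The difference operator

For $1\le d\le n$, $0<a\le L/2$ and $\theta\in\mathbb R$, define

$$
G(x)=a\,(x_1-\theta,\ x_2-x_1,\ \dots,\ x_d-x_{d-1},\ 0,\dots,0), \tag{7}
$$

$$
z^\star=\theta(e_1+\dots+e_d),\qquad u=z^\star-\tfrac\theta2e_d .
$$

We always take $|\theta|=\Omega/\sqrt d$. Then $\|z^\star\|=\Omega$ and $\|u-z^\star\|\le\Omega$.

**Lemma A.1.** The operator (7) satisfies Assumption 2.1 and vanishes at $z^\star$. Moreover:

(a) If $\theta x_d\le0$, then $\langle G(u),x-u\rangle\ge a\Omega^2/(4d)$.

(b) Suppose that each reply is a scalar multiple of the value of $G$ at the query. Let $X_{m,r}$ count the nonzero replies to device $m$ in round $r$. A zero-respecting algorithm has $\hat z_d=0$ unless $\sum_r\max_mX_{m,r}\ge d$.

*Proof.* On the first $d$ coordinates, the linear part of $G$ is $a(I-S)$, where $S$ is a shift and $\|S\|\le1$. So $G$ is monotone and $2a$-Lipschitz. Substitution gives $G(z^\star)=0$ and $G(u)=-\frac{a\theta}2e_d$. Hence

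$$
\langle G(u),x-u\rangle=\tfrac a4(\theta^2-2\theta x_d),
$$

which proves (a).

If $x$ is supported on the first $j\ge0$ coordinates, then $G(x)$ is supported on the first $j+1$. Each nonzero reply thus raises the largest index seen by a device by at most one. The largest index seen by any device starts at $0$ and grows by at most $\max_mX_{m,r}$ in round $r$. This proves (b). $\square$

### A.2. Depth and samples

*Proof of Theorem 3.4.* **Depth.** Take $d=KR+1$, $a=L/2$, $\theta=\Omega/\sqrt d$ and the exact oracle. Since $X_{m,r}\le K$, Lemma A.1(b) gives $\hat z_d=0$. By part (a),

$$
\operatorname{Gap}_\Omega(\hat z)\ge\frac{L\Omega^2}{8d}\ge\frac{L\Omega^2}{16KR}.
$$

**Samples.** The gap is nonnegative, so we may assume $\sigma>0$. Put $N=MKR$, and take $d=1$, $\theta=\pm\Omega$ and $a=\Delta/(2\Omega^2)$. Add $\mathcal N(0,\sigma^2)$ noise to the first coordinate of each reply.

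The reply to a query $x$ is then $(ax_1-\eta)e_1$ with a fresh $\eta\sim\mathcal N(a\theta,\sigma^2)$. So $\hat z$ is a function of the seed and of $N$ independent such variables, and this function is the same for both signs of $\theta$.

Let $f_\pm$ be the two joint densities of these variables. We have $f_+\le f_-$ exactly where the sum of the variables is nonpositive. Conditioning on the seed, and writing $\Phi$ for the standard normal distribution function,

$$
\mathbb P_+(\hat z_1\le0)+\mathbb P_-(\hat z_1\ge0)\ge\int\min\{f_+,f_-\}
=2\Phi\Big(-\frac{a\Omega\sqrt N}{\sigma}\Big)\ge2\Phi(-\tfrac12)>\tfrac12 .
$$

For one of the signs, therefore, $\theta\hat z_1\le0$ with probability at least $1/4$. Lemma A.1(a) and nonnegativity of the gap give $\mathbb E\operatorname{Gap}_\Omega(\hat z)\ge a\Omega^2/16=\Delta/32$. This part uses no support condition, so it proves the second assertion.

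Choosing the instance with the larger of the two bounds proves (5). $\square$

### A.3. Communication

*Proof of Theorem 4.1.* Take $d=d_\ast$, $a=L/2$ and $\theta=\Omega/\sqrt d$ in (7), and let

$$
\mathcal Z=\{x:\ \theta\ge x_1\ge\dots\ge x_d\ge0,\ \ x_i=0\text{ for }i>d\}.
$$

This simplex contains $0$, $z^\star$ and $u$, and it lies in a cube of diameter $\Omega$. For $x\in\mathcal Z$, the entries of $G(x)$ are nonpositive and sum to $a(x_d-\theta)$. Hence $\|G(x)\|\le a\theta$.

Put $p=\min\{1,a^2\theta^2/\sigma^2\}$. At each call, the oracle tosses an independent coin with success probability $p$. It returns $G(x)/p$ on success and $0$ otherwise. The reply is unbiased and has variance $(1/p-1)\|G(x)\|^2\le\sigma^2$ on $\mathcal Z$.

Suppose that $\hat z_d\ne0$. By Lemma A.1(b), one can select a device in each round so that at least $d$ of the $KR$ selected coins succeed. There are $M^R$ selections, so

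$$
\mathbb P(\hat z_d\ne0)\le M^R\binom{KR}{d}p^d .
$$

The right side vanishes if $d=KR+1$. Otherwise $d\ge R\ell$ and $d\ge2b$, and so $KRp\le b^2/(4d)\le d/16$. The right side is then at most

$$
M^R\Big(\frac{\mathrm eKRp}{d}\Big)^d\le M^R\mathrm e^{-d}\le\mathrm e^{-R}<\tfrac12 .
$$

Lemma A.1(a) and nonnegativity of the gap now give $\mathbb E\operatorname{Gap}_{\mathcal Z}(\hat z)\ge L\Omega^2/(16d)$. Since $d\le4\max\{R\ell,b\}$, this proves (6). $\square$
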